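# Uniform Ergodicity of the Andersen Thermostat at Low Collision Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Andersen thermostat for $N$ particles on a torus with an arbitrary smooth potential. For bounded collision frequency $\nu$, E and Li proved that the total variation distance to equilibrium is at most $c\exp(-\kappa\nu^{2N}t)$, uniformly in the initial state. We prove the bound $C\nu^{-3/2}\exp(-\kappa\nu t)$, in continuous time and, for small time steps, in discrete time. The power of $\nu$ in the exponent is optimal. If the second and third derivatives of the potential and the logarithmic Sobolev constant are controlled uniformly in $N$, then the worst-case mixing time in continuous time is of exact order $(N/\nu)\log N$ for $N^{-O(1)}\le\nu\le O(N)$. For noninteracting particles in a smooth external field, in continuous time and in any dimension, we also remove the factor $\nu^{-3/2}$.

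## 1 Introduction

### 1.1 The Andersen Process in Continuous Time

The Andersen thermostat [1] holds a particle system at temperature $1/\beta$ by resampling, at random times, the velocity of a single particle. We consider $N$ particles of unit mass in dimension $d$ and put $n=dN$. The phase space is $\Gamma=\mathbb T^n\times\mathbb R^n$, where $\mathbb T=\mathbb R/\mathbb Z$. The potential $\Phi\in C^\infty(\mathbb T^n)$ is arbitrary, and $\mathcal H^t$ denotes the flow of
$$\dot q=v,\qquad \dot v=-\nabla\Phi(q).$$
Let $g_\beta$ be the centered Gaussian law on $\mathbb R^d$ with covariance $\beta^{-1}I$.

A *schedule* is a locally finite sequence of pairs $(t_j,i_j)$ with increasing times $t_j$ and labels $i_j\in\{1,\dots,N\}$. Given a schedule, the state $X_t=(q_t,v_t)$ follows the flow, except that at time $t_j$ particle $i_j$ is *hit*: its velocity is replaced by $u_j$. The $u_j$ are independent with law $g_\beta$. The initial state, the schedule and the sequence $(u_j)$ are independent.

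**DEFINITION 1.1.** The *continuous-time Andersen process* with collision frequency $\nu$ is obtained when the $t_j$ form a Poisson process of rate $\nu$ and the labels are independent and uniform.

Each particle is then hit at rate
$$\gamma:=\nu/N.$$
The flow and the collisions both preserve the Gibbs measure
$$\pi=\mu\otimes g_\beta^{\otimes N},\qquad \mu(dq)\propto e^{-\beta\Phi(q)}dq.$$

### 1.2 The Andersen Process in Discrete Time

**DEFINITION 1.2.** Let $\nu\Delta t\le1$. The *discrete-time Andersen process* is obtained when, independently at each positive multiple of $\Delta t$, a collision with a uniform label occurs with probability $\nu\Delta t$.

For this process, $t$ is always a multiple of $\Delta t$. In both cases $P^t_x$ denotes the law of $X_t$ when $X_0=x$. With $\|\sigma\|_{TV}=\sup_B|\sigma(B)|$, we put
$$\mathsf d(t):=\sup_{x\in\Gamma}\|P^t_x-\pi\|_{TV},\qquad t_{\rm mix}:=\inf\{t:\mathsf d(t)\le 1/4\}.$$

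### 1.3 Results and Outline of the Paper

E and Li [9, Theorems 2.12 and 2.13] proved that for $\nu\le\nu_0$ and small $\Delta t$, both processes satisfy
$$\mathsf d(t)\le c\exp(-\kappa\nu^{2N}t).\tag{1.1}$$
The power $2N$ appears because their minorization uses $2N$ collisions within a time of order one. Li [10] obtained an exponent linear in $\nu$ in two cases: $d=N=1$, and free streaming ($\Phi=0$). Bou-Rabee and Eberle [5] proved dimension-free Wasserstein contraction on the torus when the interactions are weak and $\nu/N$ exceeds a threshold.

When all velocities are resampled together, the process is known as randomized Hamiltonian Monte Carlo, or as the linear relaxation Boltzmann equation. For it there are Doeblin-type bounds [7], $L^2$ rates [11], and entropy rates under convexity or mild nonconvexity [12, 14]; see also [13] for a discrete-time version with nonconvex potentials. Bounds in $L^2$ or in entropy do not by themselves control $\mathsf d(t)$, since $P^t_x$ has a singular part at every time.

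We prove that for every $N$, $d$ and $\Phi$, for $\nu\le\nu_0$ and small $\Delta t$, both processes satisfy
$$\mathsf d(t)\le C\nu^{-3/2}e^{-\kappa\nu t}\qquad\text{and}\qquad \mathsf d(t)\le 2\exp\Big(-\frac{\kappa\nu t}{\log(2+1/\nu)}\Big),\tag{1.2}$$
with $C$ and $\kappa$ independent of $\nu$ and $\Delta t$. In continuous time $\mathsf d(t)\ge e^{-\nu t/N}$, so the first exponent has the optimal order.

Our main result, Theorem 4.1, also gives the dependence on $N$ and covers all $\nu>0$. In continuous time and for bounded $\nu/N$, it implies
$$\frac N\nu\log(3N)\le t_{\rm mix}\le C\,\frac N\nu\log\Big(2N+\frac1\nu\Big).\tag{1.3}$$
Here $C$ depends on $N$ and $\Phi$ only through the three constants in (1.4) and (1.5) below. For noninteracting particles in a smooth external field, Theorem 4.6 gives $\mathsf d(t)\le 2Ne^{-\kappa\nu t/N}$, again in continuous time and for bounded $\nu/N$. This class contains both cases treated in [10]. For interacting particles we do not know whether the term $1/\nu$ in the logarithm of (1.3) is needed.

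To improve (1.1) one has to use collisions separated by flights of length $1/\nu$, along which the flow may be chaotic. Section 2 does this and is the main step. We show that, outside an event of probability $O(ne^{-c\min(\gamma,1)t})$, the law of $X_t$ has a density whose logarithm is bounded by a polynomial in $n$, $\gamma$ and $t$. The proof follows the space of covectors that the noise has not yet reached, using a Lyapunov function on the Grassmannian. Section 3 supplies the entropy estimate needed to finish. Section 4 combines the two, and then uses KAM tori to treat the noninteracting case.

Several ingredients are borrowed. Obtaining densities from the rank of the noise-to-state map is standard for piecewise deterministic processes [2, 4], and quantitative versions are used for Kac's walk in [15]. The cross term in our Lyapunov function is modeled on hypocoercivity [18]. Section 3 uses the heat flow method for entropy inequalities, as in [8].

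### 1.4 Notation and Elementary Facts

Vectors carry the Euclidean norm and matrices the operator norm, and $|B|$ is the Lebesgue measure of a set $B$. Fix $L,L_3>0$ such that
$$\|\nabla^2\Phi(q)\|\le L,\qquad \|\nabla^2\Phi(q)-\nabla^2\Phi(q')\|\le L_3|q-q'|.\tag{1.4}$$
Fix $\rho\in(0,L]$ such that every smooth positive probability density $f$ with respect to $\mu$ satisfies
$$\int f\log f\,d\mu\le\frac1{2\beta\rho}\int\frac{|\nabla f|^2}{f}\,d\mu.\tag{1.5}$$
Such a $\rho$ always exists, by the logarithmic Sobolev inequality on the flat torus and the Holley–Stroock perturbation lemma [3]. Define
$$\lambda:=\frac{\gamma\rho}{L+\gamma^2},\qquad \tau_0:=\frac{10^{-5}}{\sqrt{L+\gamma^2}}.$$
In discrete time we assume throughout that
$$\Delta t\le\min\{1/\nu,\tau_0\}.\tag{1.6}$$
Unless stated otherwise, $c$ denotes positive absolute constants, and $C$ denotes constants depending only on $\beta,L,L_3$.

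The change of variables $t\to\sqrt L\,t$, $v\to v/\sqrt L$ replaces $(\Phi,\beta,\rho,\gamma)$ by $(\Phi/L,\beta L,\rho/L,\gamma/\sqrt L)$. It preserves $\lambda t$ and condition (1.6). **In Sections 2 and 3 we therefore assume $L=1$.** Then $\rho\le1$, and Taylor expansion at a minimum point gives $|\nabla\Phi|\le\sqrt n$ and $\operatorname{osc}\Phi\le n$. We write $\bar\gamma=\min\{\gamma,1\}$.

Let $m_t$ be the number of collisions up to time $t$. For both processes and every label $i$,
$$\mathbb Em_t=\nu t,\qquad \mathbb Ee^{m_t}\le e^{2\nu t},\qquad 1-e^{-\gamma t}\le\mathbb P(i\text{ is hit by time }t)\le\gamma t.\tag{1.7}$$

Finally, suppose that $F$ is a continuous map from a compact subset of $\mathbb R^k$ into $\mathbb R^k$ with $|F(a)-F(b)|\ge\sigma|a-b|$. Its inverse is Lipschitz, so for Borel sets $B$,
$$|F^{-1}(B)|\le\sigma^{-k}|B|.\tag{1.8}$$

## 2 Regularity of the Transition Kernel

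### 2.1 The Linearized Dynamics

Fix $x$, $t$ and a schedule with $m=m_t$ collisions. Lift the positions to $\mathbb R^n$ and write $X_s=\Psi_s(u)$ for $s\le t$, where $u=(u_1,\dots,u_m)\in\mathbb R^{dm}$. Let $E_i\subset\mathbb R^{2n}$ be the $d$-dimensional space of velocity variations of particle $i$. Let $\Pi_i$ be the orthogonal projection onto $E_i$, and put $\Pi=\sum_i\Pi_i$.

The variation $y_s=D\Psi_s(u)h$ starts at $0$. Between collisions it solves
$$\dot y=A_sy,\qquad A_s=\begin{pmatrix}0&I\\-\nabla^2\Phi(q_s)&0\end{pmatrix},\qquad\|A_s\|\le1.\tag{2.1}$$
At a collision, regarding $h_j$ as an element of $E_{i_j}$, we have
$$y_{t_j}=(I-\Pi_{i_j})y_{t_j-}+h_j.\tag{2.2}$$

**LEMMA 2.1.** *We have $\|D\Psi_t\|\le e^t$ and $\|D\Psi_t(u)-D\Psi_t(u')\|\le L_3e^{2t}|u-u'|$.*

PROOF: By (2.2), $|y_{t_j}|^2\le|y_{t_j-}|^2+|h_j|^2$. With (2.1) this gives $|y_s|\le e^s|h|$.

It follows that $\|A_s(u)-A_s(u')\|\le L_3e^s|u-u'|$. The difference of the variations at $u$ and $u'$, for the same $h$, does not grow at collisions. Between collisions it solves (2.1) with a source of size at most $L_3e^{2s}|u-u'||h|$. Duhamel's formula gives the second bound. □

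We now construct a subspace $V_s\subset\mathbb R^{2n}$ of variations that can be produced at a controlled cost. Let $Q_s$ be the orthogonal projection onto $W_s:=V_s^\perp$, and put $\theta=(12n)^{-1/2}$.

**DEFINITION 2.2.** Set $V_0=\{0\}$. Between collisions, transport $V_s$ by (2.1). For an orthogonal projection $Q$, let $F_i(Q)\subset E_i$ be the span of the eigenvectors of $\Pi_iQ\Pi_i$ with eigenvalue at least $\theta^2$. If particle $i$ is hit at time $s$, set
$$V_s=V_{s-}+F_i(Q_{s-}).$$

The eigenvalues of $\Pi_iQ\Pi_i$ lie in $[0,1]$. Hence
$$|Qz|\ge\theta|z|\quad\text{for }z\in F_i(Q),\qquad \dim F_i(Q)\ge\operatorname{tr}(Q\Pi_i)-d\theta^2.\tag{2.3}$$
In particular, the sum in Definition 2.2 is direct. The construction is Borel measurable and uses only the past of the process.

**LEMMA 2.3.** *If $W_t=\{0\}$, then every $y\in\mathbb R^{2n}$ equals $D\Psi_t(u)h$ for some $h$ with $|h|\le me^t(48n)^n|y|$.*

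PROOF: We show that every $y\in V_s$ equals $D\Psi_s(u)h$ for some $h$ supported on the collisions up to time $s$, with
$$|h|\le m_se^s(2/\theta)^{\dim V_s}|y|.\tag{2.4}$$
This holds at $s=0$. It persists between collisions, because solutions of (2.1) shrink at rate at most $1$.

Suppose particle $i$ is hit at time $s=t_j$. Write $y=y'+z$ with $y'\in V_{s-}$ and $z\in F_i(Q_{s-})$. If $F_i(Q_{s-})=\{0\}$, then $y'=y$. Otherwise the dimension of $V$ increases, and
$$\theta|z|\le|Q_{s-}z|=|Q_{s-}y|\le|y|,$$
so $|y'|\le(2/\theta)|y|$.

Use the earlier collisions to produce $y'$ at time $s-$, and take $h_j=\Pi_iy$. Since $z\in E_i$, the variation after the collision is $(I-\Pi_i)y'+\Pi_iy=y$. The new component adds at most $|y|$ to $|h|$, which proves (2.4). Finally, $(2/\theta)^{2n}=(48n)^n$. □

The next lemma shows that $W_s$ disappears on the coupon collector's time scale, whatever the flow does between collisions.

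**LEMMA 2.4.** *For both processes and every $x\in\Gamma$,*
$$\mathbb P(W_t\ne\{0\})\le3n\,e^{-\bar\gamma t/50}.$$

PROOF: Put $k=\operatorname{tr}Q=\dim W$ and $w=\operatorname{tr}(Q\Pi)$. Between collisions, $W_s$ is transported by $\dot\xi=B\xi$, where $B=-A_s^{\mathsf T}$. Thus $B(\xi_1,\xi_2)=(\nabla^2\Phi\,\xi_2,-\xi_1)$. Differentiating $Q\xi=\xi$ and $Q^2=Q$ gives
$$\dot Q=(I-Q)BQ+QB^{\mathsf T}(I-Q).\tag{2.5}$$
Let $\Sigma(\xi_1,\xi_2)=(\xi_2,\xi_1)$. Then
$$\frac d{ds}\operatorname{tr}(Q\Sigma)=2\operatorname{tr}(Q\Sigma BQ)-2\operatorname{tr}\big((Q\Sigma Q)(QBQ)\big).$$

Choose $n\times k$ matrices $a,b$ such that the columns of $\binom ab$ form an orthonormal basis of $W$. Then $\|a\|\le1$, and the Hilbert–Schmidt norms satisfy $\|b\|_{HS}^2=w$ and $\|a\|_{HS}^2=k-w$. Therefore
$$\operatorname{tr}(Q\Sigma BQ)=-\|a\|_{HS}^2+\operatorname{tr}(b^{\mathsf T}\nabla^2\Phi\,b)\le-k+2w.$$
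In this basis, $Q\Sigma Q$ and $QBQ$ have the matrices $a^{\mathsf T}b+b^{\mathsf T}a$ and $a^{\mathsf T}\nabla^2\Phi\,b-b^{\mathsf T}a$. Each has Hilbert–Schmidt norm at most $2\sqrt w$. We conclude that
$$\frac d{ds}\operatorname{tr}(Q\Sigma)\le-2k+12w.\tag{2.6}$$

Let $\varepsilon=\bar\gamma/24$ and define
$$\varphi=\operatorname{tr}\big(Q(I+\varepsilon\Sigma)\big).$$
Then $(1-\varepsilon)k\le\varphi\le(1+\varepsilon)k$, and $\varphi=2n$ at time $0$.

When particle $i$ is hit, $W$ is replaced by a subspace of itself, so $Q$ decreases by an orthogonal projection of rank $\dim F_i(Q)$. Thus $\varphi$ decreases by at least $(1-\varepsilon)\dim F_i(Q)$. Since $\gamma(1-\varepsilon)\ge12\varepsilon$, (2.3) gives
$$\gamma(1-\varepsilon)\sum_i\dim F_i(Q)\ge12\varepsilon(w-n\theta^2)=\varepsilon(12w-1).\tag{2.7}$$

In continuous time, (2.6) and (2.7) show that the drift of $\varphi$ is at most $\varepsilon(1-2k)\le-\varepsilon k$ when $k\ge1$. The state $k=0$ is absorbing.

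In discrete time, (2.5) gives $|\dot w|\le2k$. Let $w'$ be the value of $w$ at the end of a step, just before the possible collision. By (2.6), the flow increases $\varphi$ during the step by at most $\varepsilon\Delta t(-2k+12w'+24k\Delta t)$. By (2.7), the collision decreases it in conditional expectation by at least $\varepsilon\Delta t(12w'-1)$. For $k\ge1$ the expected increment is therefore at most $-\varepsilon k\Delta t/2$.

In both cases
$$\mathbb E\varphi_t\le2n\exp\Big(-\frac{\varepsilon t}{2(1+\varepsilon)}\Big)\le2n\,e^{-\bar\gamma t/50}.$$
Since $\varphi\ge23/24$ when $k\ge1$, the lemma follows. □

### 2.2 The Density Bound

**THEOREM 2.5.** *For both processes, every $x\in\Gamma$ and every $t\ge1$, there is a nonnegative measure $\sigma\le P^t_x$ such that*
$$\sigma(\Gamma)\ge1-7n\,e^{-\bar\gamma t/50},\qquad \sigma\le e^M\pi,\qquad M=Cn^3(1+\gamma)t^2.$$

PROOF: Put $m_*=(2\nu+1)t$, and define $R>0$ by $\beta R^2/2=t+\log(1+\gamma t)$. Let $\mathcal E$ be the event on which:

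- $W_t=\{0\}$;
- $m_t\le m_*$;
- every coordinate of $u$ lies in $[-R,R]$;
- every particle has been hit by time $t$.

By Lemma 2.4, (1.7) and the Gaussian tail bound,
$$\mathbb P(\mathcal E^c)\le3ne^{-\bar\gamma t/50}+e^{-t}+2n\gamma t\,e^{-\beta R^2/2}+Ne^{-\gamma t}\le7ne^{-\bar\gamma t/50}.$$
Define $\sigma(B)=\mathbb P(\mathcal E,\ X_t\in B)$.

(1) *Choice of coordinates.* Fix a schedule with $m\le m_*$ collisions. Put $p=dm_*$ and $K=p^2e^t(48n)^n$. Let $u$ be such that $\mathcal E$ holds. By Lemma 2.3, $D=D\Psi_t(u)$ has rank $2n$.

Choose a set $\alpha$ of $2n$ columns for which $|\det D_\alpha|$ is maximal. By Cramer's rule, $D=D_\alpha Z$, where all entries of $Z$ have modulus at most $1$. Hence $\|Z\|\le p$, and Lemma 2.3 gives
$$\|D_\alpha^{-1}\|\le K.\tag{2.8}$$
There are at most $p^{2n}$ possible sets $\alpha$.

(2) *Density with respect to Lebesgue measure.* Fix $\alpha$ and the coordinates of $u$ outside $\alpha$. Let
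$$\delta=\big(2K(1+L_3)e^{2t}\big)^{-1}.$$
Cover $[-R,R]^{2n}$ by at most $(1+2R\sqrt{2n}/\delta)^{2n}$ closed cubes of diameter $\delta$.

Consider a cube containing a point at which (2.8) holds. By Lemma 2.1, $D_\alpha$ varies by at most $1/(2K)$ on this cube. Hence $|\Psi_t(u)-\Psi_t(u')|\ge|u-u'|/(2K)$ there. The image of the cube has diameter at most $e^t\delta<1$, so it projects injectively into $\Gamma$. By (1.8), the part of the cube that is sent into a Borel set $B\subset\Gamma$ has volume at most $(2K)^{2n}|B|$.

The Gaussian density of the coordinates in $\alpha$ is at most $\beta^n$. We sum over the cubes, integrate over the remaining coordinates, sum over $\alpha$, and average over the schedule. This gives
$$\sigma(B)\le\Big[2Kp\sqrt\beta\,\big(1+2R\sqrt{2n}/\delta\big)\Big]^{2n}|B|\le\exp\Big(Cn\big(t+n\log(2n)+\log(2+\gamma)\big)\Big)|B|.$$

(3) *Comparison with $\pi$.* On $\mathcal E$, each velocity coordinate was last reset to a value in $[-R,R]$. Thus
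$$|v_t|\le\sqrt nR+\int_0^t|\nabla\Phi(q_s)|\,ds\le\sqrt n(R+t).$$
On this region, the Lebesgue density of $\pi$ is at least
$$e^{-\beta n}(\beta/2\pi)^{n/2}e^{-\beta n(R+t)^2/2}\ge\exp\big(-Cn(t^2+\log(2+\gamma))\big).$$
Together with step (2), this proves $\sigma\le e^M\pi$. □

## 3 Decay of the Relative Entropy

The density in Theorem 2.5 may be exponentially large, but its entropy is only polynomially large. For this reason we work with entropy rather than with the $L^2$ norm.

For a probability density $f$ with respect to $\pi$, let $\mathcal A_if$ be its $g_\beta$-average over $v_i$, and let $\bar f(q)$ be its average over all velocities. Put
$$\operatorname{Ent}(f)=\int f\log f\,d\pi,\qquad \operatorname{Ent}_v(f)=\operatorname{Ent}(f)-\operatorname{Ent}(\bar f)\ge0.$$
We use two standard inequalities [3]:
$$\operatorname{Ent}_v(f)\le\sum_i\big(\operatorname{Ent}(f)-\operatorname{Ent}(\mathcal A_if)\big),\tag{3.1}$$
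$$\frac\beta2\int\frac{|\overline{vf}|^2}{\bar f}\,d\mu\le\operatorname{Ent}_v(f).\tag{3.2}$$
Both are obtained at fixed $q$ and then integrated. The first is tensorization of entropy. The second is the variational formula for entropy, tested with a linear function of $v$.

Let $\mathcal C$ be the set of smooth probability densities that are bounded, are bounded away from zero, and have bounded derivatives of all orders.

### 3.1 A Two-Time Inequality

Fix $0<\tau\le\tau_0$. In this subsection we consider any random schedule in $[0,\tau]$ in which each particle is hit with probability at most $\gamma\tau$.

Let $X(x)$ be the final state when the initial state is $x$, and let $T$ be the induced operator on densities with respect to $\pi$. Given the schedule, densities evolve by a product of operators $\mathcal A_i$ and $f\mapsto f\circ\mathcal H^{-s}$. Therefore
$$Tf(y)=\mathbb Ef(\hat X(y)),$$
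where $\hat X$ runs through the schedule backward, with the reversed flow and fresh Gaussian velocities. Conditionally on the schedule, both $X$ and $\hat X$ preserve $\pi$.

Collisions act on derivatives as orthogonal projections. Hence the derivatives of $X$ and $\hat X$ of each positive order are bounded uniformly in the randomness, and $T$ preserves $\mathcal C$.

We use the coordinates $(q/\tau,v)$, in which the gradient is $\tilde\nabla=(\tau\nabla_q,\nabla_v)$. Let $J_+$ and $J_-$ be the Jacobian matrices of $X$ and $\hat X$ in these coordinates. Put
$$K_\pm=\begin{pmatrix}I&\pm I\\0&I\end{pmatrix},\qquad\eta=\frac1{100}.$$

**LEMMA 3.1.** *If a random vector $Y$ is independent of the schedule, then*
$$\mathbb E|(J_\pm-K_\pm)Y|^2\le\eta^2\,\mathbb E|Y|^2.$$
*The same holds for the transposed matrices.*

PROOF: In the time variable $s/\tau\in[0,1]$, the linearized equations are $z_1'=\pm z_2$ and $z_2'=\mp\tau^2\nabla^2\Phi\,z_1$. Let $J^0_\pm$ be the Jacobian for the same schedule with $\Phi=0$. By Duhamel's formula, $\|J_\pm-J^0_\pm\|\le e\tau^2$.

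The matrix $J^0_\pm-K_\pm$ depends only on the schedule, and it is block diagonal with one block for each particle. The block vanishes if the particle is not hit. Otherwise it equals
$$\begin{pmatrix}0&\pm(a-1)I\\0&-I\end{pmatrix}$$
for some $a\in[0,1]$, and so has norm at most $\sqrt2$. By independence, $\mathbb E|(J^0_\pm-K_\pm)Y|^2\le2\gamma\tau\,\mathbb E|Y|^2$, and likewise for the transpose. Finally, $e\tau^2+\sqrt{2\gamma\tau}\le\eta$. □

**LEMMA 3.2.** *For $f\in\mathcal C$,*
$$\frac{\rho\tau^2}{60}\operatorname{Ent}(f)\le\mathcal D(f):=\operatorname{Ent}_v(f)+\operatorname{Ent}_v(Tf)+\operatorname{Ent}(f)-\operatorname{Ent}(Tf).$$

PROOF: Since $T$ does not increase entropy,
$$\mathcal D(f)=2\operatorname{Ent}(f)-\operatorname{Ent}(\bar f)-\operatorname{Ent}(\overline{Tf})\ge\operatorname{Ent}_v(Tf)\ge0.\tag{3.3}$$
We differentiate $\mathcal D$ along the auxiliary diffusion $f^r=e^{r\mathcal M}f$, where
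$$\mathcal M=\tau^2(\Delta_q-\beta\nabla\Phi\cdot\nabla_q)+\Delta_v-\beta v\cdot\nabla_v.$$
This operator is symmetric in $L^2(\pi)$, with Dirichlet form $\int|\tilde\nabla f|^2d\pi$. Its semigroup is the product of an elliptic semigroup on the torus and an Ornstein–Uhlenbeck semigroup. It preserves $\mathcal C$, with bounds locally uniform in $r$, and $\mathcal Mf^r$ grows at most linearly in $v$. This justifies the differentiations below.

We drop the superscript $r$ and write $\|\cdot\|_f$ for the norm of $L^2(f\pi)$. Put
$$G=(G_1,G_2)=\tilde\nabla\log f,\qquad\mathcal I=\|G\|_f^2,\qquad S=\|G_1+G_2\|_f\le\sqrt{2\mathcal I}.$$
Integration by parts and the Cauchy–Schwarz inequality give
$$-\frac d{dr}\operatorname{Ent}(f)=\mathcal I,\qquad-\frac d{dr}\operatorname{Ent}(\bar f)=\int\frac{|\overline{G_1f}|^2}{\bar f}\,d\mu\le\|G_1\|_f^2.\tag{3.4}$$

Next let $g=Tf$, $\psi=\log\bar g$, and $\mathcal J=\big(\int|\tau\nabla_q\psi|^2\bar g\,d\mu\big)^{1/2}$. If $x$ has law $f\pi$, then $X(x)$ has law $g\pi$. By Lemma 3.1 with $Y=G(x)$,
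$$\begin{aligned}-\frac d{dr}\operatorname{Ent}(\bar g)&=\int\tilde\nabla\,\mathbb E[\psi(X)]\cdot G\,f\,d\pi\\&=\int\mathbb E\big[\tau\nabla_q\psi(X)\cdot(J_+G)_1\big]f\,d\pi\le\mathcal J\,\big(S+\eta\sqrt{\mathcal I}\big).\end{aligned}\tag{3.5}$$

To bound $\mathcal J$, let $\ell(z_1,z_2)=z_1+z_2/2$. Then $\|\ell\|\le2$ and $\ell K_-^{\mathsf T}G=(G_1+G_2)/2$. Gaussian integration by parts and the chain rule give
$$\tau\nabla_q\bar g=\overline{\ell\,\tilde\nabla g}-\frac\beta2\,\overline{vg},\qquad\tilde\nabla g=\mathbb E\big[J_-^{\mathsf T}(fG)(\hat X)\big].$$
Apply the Cauchy–Schwarz inequality jointly in $v$ and the randomness. This yields
$$\int\frac{|\overline{\ell\,\tilde\nabla g}|^2}{\bar g}\,d\mu\le\mathbb E|\ell J_-^{\mathsf T}Y|^2,\qquad Y=(\sqrt fG)(\hat X(y)),$$
where $y$ is an independent point with law $\pi$. Given the schedule, $\hat X(y)$ has law $\pi$. Hence $Y$ is independent of the schedule, and $\mathbb E|Y|^2=\mathcal I$. Lemma 3.1, (3.2) and (3.3) now give
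$$\mathcal J\le\frac S2+2\eta\sqrt{\mathcal I}+\sqrt{\beta\mathcal D/2}.\tag{3.6}$$

The quadratic form $a^2+(a+b)^2/2$ has largest eigenvalue $1+2^{-1/2}$. Thus $\|G_1\|_f^2+S^2/2\le(1+2^{-1/2})\mathcal I$. Combining (3.3)–(3.6), we obtain
$$\begin{aligned}\frac{d\mathcal D}{dr}&\le\Big(-1+2^{-1/2}+\frac{5\eta}{\sqrt2}+2\eta^2\Big)\mathcal I+\sqrt{2\beta\mathcal D\mathcal I}\\&\le-\frac{\mathcal I}4+\sqrt{2\beta\mathcal D\mathcal I}\le-\frac{\mathcal I}8+4\beta\mathcal D.\end{aligned}$$
Multiply by $e^{-4\beta r}$ and integrate up to $r_0=1/(4\beta)$. Since $\mathcal D\ge0$,
$$\mathcal D(f^0)\ge\frac1{8e}\big(\operatorname{Ent}(f^0)-\operatorname{Ent}(f^{r_0})\big).$$

By (1.5), the Gaussian logarithmic Sobolev inequality and tensorization, we have $\operatorname{Ent}(f)\le\mathcal I/(2\beta\rho\tau^2)$. Here we used $\rho\tau^2\le1$. Hence
$$\operatorname{Ent}(f^{r_0})\le e^{-\rho\tau^2/2}\operatorname{Ent}(f^0)\le\big(1-\tfrac38\rho\tau^2\big)\operatorname{Ent}(f^0).$$
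Since $64e/3<60$, the lemma follows. □

### 3.2 Decay Along the Andersen Process

**LEMMA 3.3.** *Start either process from a bounded density $f_0$ with respect to $\pi$. Its density $f_t$ at time $t$ satisfies*
$$\operatorname{Ent}(f_t)\le2e^{-c\lambda t}\operatorname{Ent}(f_0).$$

PROOF: We may assume $f_0\in\mathcal C$. Indeed, $f_0$ is an $L^1(\pi)$ limit of uniformly bounded elements of $\mathcal C$, and both sides pass to such limits.

In continuous time, take $\tau=\tau_0$. The flow preserves entropy, and $\int\mathcal A_if\log f\,d\pi\le\operatorname{Ent}(\mathcal A_if)$. By (3.1),
$$\frac d{ds}\operatorname{Ent}(f_s)=\gamma\sum_i\int(\mathcal A_if_s-f_s)\log f_s\,d\pi\le-\gamma\operatorname{Ent}_v(f_s).$$
Therefore
$$\Lambda:=\operatorname{Ent}(f_0)-\operatorname{Ent}(f_{2\tau})\ge\gamma\int_0^{2\tau}\operatorname{Ent}_v(f_s)\,ds.\tag{3.7}$$
For $0\le s<\tau$, Lemma 3.2 and the monotonicity of entropy give
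$$\frac{\rho\tau^2}{60}\operatorname{Ent}(f_{2\tau})\le\operatorname{Ent}_v(f_s)+\operatorname{Ent}_v(f_{s+\tau})+\Lambda.$$
Multiply by $\gamma$ and integrate over $s\in[0,\tau)$. By (3.7), the right side becomes at most $(1+\gamma\tau)\Lambda\le2\Lambda$. Thus
$$\operatorname{Ent}(f_{2\tau})\le\Big(1+\frac{\gamma\rho\tau^3}{120}\Big)^{-1}\operatorname{Ent}(f_0).\tag{3.8}$$
Since $\gamma\rho\tau^2\ge c\lambda$, iteration proves the claim.

In discrete time, let $\tau\in[\tau_0/2,\tau_0]$ be a multiple of $\Delta t$. One step acts on densities as $\mathcal K\mathcal U$, where
$$\mathcal Uf=f\circ\mathcal H^{-\Delta t},\qquad\mathcal K=(1-\nu\Delta t)I+\gamma\Delta t\sum_i\mathcal A_i.$$
Convexity and (3.1) give
$$\operatorname{Ent}(\mathcal U\mathcal Kf)\le\operatorname{Ent}(f)-\gamma\Delta t\operatorname{Ent}_v(f).$$
So the iterates of $\mathcal U\mathcal K$ satisfy (3.7), with a left Riemann sum in place of the integral. Lemma 3.2 applies to $T=(\mathcal U\mathcal K)^{\tau/\Delta t}$, so these iterates also satisfy (3.8). We conclude from $(\mathcal K\mathcal U)^k=\mathcal K(\mathcal U\mathcal K)^{k-1}\mathcal U$. □

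## 4 Ergodicity of the Andersen Process

### 4.1 General Potentials

We return to general $L$ and prove the main theorem.

**THEOREM 4.1.** *Let $d,N\ge1$, $\nu>0$ and $\Phi\in C^\infty(\mathbb T^{dN})$. Let $L,L_3,\rho$ be as in (1.4) and (1.5), with $\rho\le L$. The continuous-time Andersen process, and the discrete-time process under (1.6), satisfy for all $t\ge0$*
$$\sup_{x\in\Gamma}\|P^t_x-\pi\|_{TV}\le C\Big(\frac{dN}\lambda\Big)^{3/2}e^{-c\lambda t},\qquad\lambda=\frac{\rho\,\nu/N}{L+(\nu/N)^2}.$$
*Here $c>0$ is absolute, and $C$ depends only on $\beta,L,L_3$.*

PROOF: Rescale so that $L=1$. Then $\lambda\le\bar\gamma$ and $1+\gamma\le2/\lambda$.

Let $t\ge1$, take $\sigma$ from Theorem 2.5, and put $a=\sigma(\Gamma)$. If $a>0$, then $\sigma/a$ has a bounded density with entropy at most $M+\log(1/a)$. Let it evolve for a further time $t$. By Lemma 3.3 and Pinsker's inequality $\|f\pi-\pi\|_{TV}^2\le\operatorname{Ent}(f)/2$,
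$$\begin{aligned}\|P^{2t}_x-\pi\|_{TV}&\le1-a+a\sqrt{M+\log(1/a)}\;e^{-c\lambda t/2}\\&\le7ne^{-\bar\gamma t/50}+Cn^{3/2}\sqrt{1+\gamma}\;t\,e^{-c\lambda t/2}.\end{aligned}$$
The last bound is trivially valid if $a=0$.

Since $te^{-c\lambda t/4}\le4/(c\lambda)$, this proves the theorem at time $2t$, with a smaller $c$. The remaining times follow after enlarging $C$, because $\mathsf d$ is nonincreasing and at most $1$. □

**COROLLARY 4.2.** *Fix $d,N,\Phi,\beta$ and $\nu_0>0$. There are $C,\kappa>0$, depending only on these data, such that both bounds in (1.2) hold for all $0<\nu\le\nu_0$, in continuous time and in discrete time under (1.6).*

PROOF: For $\nu\le\nu_0$, the rate $\lambda$ is at least a constant times $\nu$. This gives the first bound. Put $B=\max\{2,C\nu^{-3/2}\}$ and $a=\log2/\log B\le1$. Since $\mathsf d\le1$,
$$\mathsf d(t)\le\mathsf d(t)^a\le2e^{-a\kappa\nu t}.$$
This is the second bound, after decreasing $\kappa$. □

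The following elementary estimate shows how sharp these results are.

**LEMMA 4.3.** *For every smooth potential, $\mathsf d(t)$ is at least the probability that some particle has not been hit by time $t$. In continuous time,*
$$\mathsf d(t)\ge1-(1-e^{-\nu t/N})^N\ge e^{-\nu t/N}.$$

PROOF: Start every particle with speed $2R$, where $R>t\|\nabla\Phi\|_\infty$. A particle that has not been hit still has speed at least $R$ at time $t$. On the other hand, $\pi(\max_i|v_i|\ge R)\to0$ as $R\to\infty$. □

**COROLLARY 4.4.** *Let $\nu\le\gamma_0N$. The continuous-time process satisfies (1.3), with $C$ depending only on $d,\beta,L,L_3,\rho,\gamma_0$. If these parameters and $a>0$ are fixed, then $t_{\rm mix}$ is comparable to $(N/\nu)\log N$, uniformly for $N\ge2$ and $N^{-a}\le\nu\le\gamma_0N$.*

PROOF: The upper bound follows from Theorem 4.1, since $\lambda\ge\gamma\rho/(L+\gamma_0^2)$. If $\mathsf d(t)\le1/4$, then Lemma 4.3 gives $Ne^{-\gamma t}\le\log(4/3)<1/3$. This is the lower bound. □

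The parameters can be chosen independently of $N$, for example, for a fixed smooth finite-range lattice interaction at sufficiently high temperature [17].

### 4.2 Noninteracting Particles in an External Field

For one particle, a single collision resamples the whole velocity. With a probability independent of $\nu$, it places the particle on an invariant torus of high energy, where the flow can be controlled for all time.

We use the following special case of Pöschel's KAM theorem [16, Theorem A]; see also the discussion of Lipschitz dependence on the frequency in [6].

**THEOREM 4.5 (Pöschel).** *Let $d\ge2$ and $\phi\in C^\infty(\mathbb T^d)$. There is a compact set $\Omega\subset\mathbb R^d$ with $|\Omega|>0$ such that the following holds for all sufficiently small $\epsilon>0$. There are maps $U_1,U_2:\mathbb R^d\times\Omega\to\mathbb R^d$, $\mathbb Z^d$-periodic in the first variable, whose Lipschitz constants tend to $0$ with $\epsilon$. For every $(\vartheta,\omega)\in\mathbb R^d\times\Omega$, the curve*
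$$s\mapsto\big(\vartheta+s\omega+U_1(\vartheta+s\omega,\omega),\ \omega+U_2(\vartheta+s\omega,\omega)\big)$$
*is a trajectory of the Hamiltonian $|v|^2/2+\epsilon\phi(q)$.*

**THEOREM 4.6.** *Let $d\ge1$, $\gamma_0>0$ and $\Phi(q)=\sum_{i=1}^N\phi(q_i)$ with $\phi\in C^\infty(\mathbb T^d)$. There is $\kappa=\kappa(d,\phi,\beta,\gamma_0)>0$ such that, for all $N\ge1$ and $0<\nu\le\gamma_0N$, the continuous-time process satisfies*
$$e^{-\nu t/N}\le\mathsf d(t)\le2N\,e^{-\kappa\nu t/N}.$$

PROOF: The lower bound is Lemma 4.3. The particles are independent, each with collision frequency $\nu/N$, so it suffices to treat $N=1$. We may assume $d\ge2$, because the one-dimensional process is a projection of a two-dimensional one with a free second coordinate. The constants in this proof depend only on $d,\phi,\beta,\gamma_0$.

Fix $\epsilon\le1$ so small that $U_1$ and $U_2$ are $\frac16$-Lipschitz for the distance $|\vartheta-\vartheta'|+|\omega-\omega'|$. Put $R=\epsilon^{-1/2}$. If $(q(s),v(s))$ is a trajectory in Theorem 4.5, then $(q(Rt),Rv(Rt))$ is a trajectory for the potential $\phi$.

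(1) *Landing on a torus.* Fix $q\in\mathbb R^d$. By the contraction principle, the equation $\vartheta+U_1(\vartheta,\omega)=q$ has a unique solution $\vartheta(\omega)$, and this solution is $\frac15$-Lipschitz in $\omega$. The corresponding velocity is
$$v(\omega)=R\big(\omega+U_2(\vartheta(\omega),\omega)\big).$$
It is bounded uniformly in $q$, and $|v(\omega)-v(\omega')|\ge\frac45R|\omega-\omega'|$.

Let $\omega$ be uniformly distributed on $\Omega$. By (1.8), $v(\omega)$ has a uniformly bounded density supported in a fixed ball. Hence there is $a_1>0$, independent of $q$, such that
$$g_\beta\ge a_1\operatorname{Law}(v(\omega)).\tag{4.1}$$

(2) *A flight of arbitrary length.* Start from $(q,v(\omega))$ and follow the flow for a time $t\ge1$. With $s=Rt\ge1$, the lifted position is
$$F(\omega)=\vartheta(\omega)+s\omega+U_1\big(\vartheta(\omega)+s\omega,\omega\big).$$
We have $\frac56(s-\frac15)-\frac16\ge\frac s2$ and $\frac76(s+\frac15)+\frac16\le2s$. Therefore
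$$\frac s2|\omega-\omega'|\le|F(\omega)-F(\omega')|\le2s|\omega-\omega'|.$$
The set $F(\Omega)$ meets at most $(2s\operatorname{diam}\Omega+2)^d$ unit cells. By (1.8), the density of $F(\omega)$ modulo $\mathbb Z^d$ is at most
$$\frac{(2/s)^d(2s\operatorname{diam}\Omega+2)^d}{|\Omega|}\le\frac{(4\operatorname{diam}\Omega+4)^d}{|\Omega|}.\tag{4.2}$$
This bound does not depend on $q$ or on $t\ge1$.

(3) *Contraction.* Let $t_0=2\gamma_0/\nu\ge2$. The probability of exactly two collisions in $[0,t_0]$, at least one unit of time apart, is
$$\tfrac12e^{-\nu t_0}\nu^2(t_0-1)^2\ge a_2:=\tfrac12\gamma_0^2e^{-2\gamma_0}.$$
Condition on two such collision times. Use (4.1) at the first collision and (4.2) for the flight to the second. The second collision makes the velocity Gaussian and independent of the position, and the remaining flight preserves $\pi$.

Averaging over the collision times, we find, with $a=a_1a_2$,
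$$P^{t_0}_x\ge a\,f_x\pi,$$
where $f_x$ is a probability density bounded by a constant independent of $x$ and $\nu$.

By Lemma 3.3 and Pinsker's inequality, $f_x\pi$ comes within distance $1/4$ of $\pi$ after a further time $\mathrm{const}/\nu$. Hence there is $t_*=\mathrm{const}/\nu$ such that
$$\sup_{x,y}\|P^{t_*}_x-P^{t_*}_y\|_{TV}\le(1-a)+\frac a2=1-\frac a2.$$
The left side is submultiplicative in time. Therefore $\mathsf d(t)\le(1-a/2)^{\lfloor t/t_*\rfloor}\le2e^{-\kappa\nu t}$. □

*Remark 4.7.* Apply Theorem 4.6 to one particle in dimension $dN$. This covers an arbitrary smooth interacting system in which all velocities are resampled simultaneously at rate $\nu\le\nu_0$. That thermostat satisfies $\mathsf d(t)\le2e^{-\kappa\nu t}$, with $\kappa$ independent of $\nu$.

## 5 Concluding Remarks

For every smooth potential on the torus, the Andersen process converges in total variation, uniformly in the initial state, at an exponential rate of order $\nu$ as $\nu\to0$. Bursts of collisions are not needed. By (2.6), covectors that the noise has not reached must acquire a velocity component along the flow, and isolated collisions then remove them.

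Two questions are left open. The first concerns interacting particles with fixed $N>1$ and $\nu\to0$, for which the two sides of (1.3) differ by a factor $\log(1/\nu)$. This loss comes from the bound in Theorem 2.5, which grows with the length of the flights. The proof of Theorem 4.6 does not extend directly, since resampling one velocity need not place the whole system on an invariant torus. The second is whether (1.2) holds for the forward Euler and Verlet schemes studied in [9]. Our discrete-time process uses the exact flow, and Section 3 relies on the exact invariance of $\pi$.
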